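\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\dm}{\mathcal E}
\newcommand{\dv}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\br}[2]{[#1\,\|\,#2]}
\newcommand{\bd}[2]{D\br{#1}{#2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}

\title{The rate at which ensembling reduces\\ the variance of Bregman divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper sharpens the ensembling result of Adlam, Gupta, Mariet and Smith~\cite{adlam}, who showed that under any Bregman loss, averaging $n$ i.i.d.\ predictions in dual space preserves the bias and does not increase the variance. We determine how much the variance decreases. Let $\rho_n$ be the largest fraction of the variance that can survive averaging, over all distributions of predictions. We prove that
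\[
r_n\le \rho_n\le \min\{(e-1)\,r_n,\; r_n+4r_n^2\},
\]
where $r_n$ is an explicit supremum over pairs of points. This holds for every Bregman divergence, dimension and ensemble size, and the order of the term $r_n^2$ is optimal. As consequences, (a) averaging, whether primal or dual, can remove a guaranteed fraction of the variance exactly when the divergence is symmetric up to a constant factor; (b) for twice continuously differentiable generators, $\lim_n n\rho_n$ is given by an explicit formula; (c) under the KL divergence with logit spread $R\ge1$, dividing the variance by four takes $\Theta(R)$ models in the worst case when averaging logits, and $\Theta(e^R)$ when averaging probabilities.
\end{abstract}

\section{Introduction}
The prediction $X$ that a trained model makes at a given input is a random variable, since it depends on the training set and on the random seed. An ensemble reduces this randomness by combining $n$ independent copies $X_1,\dots,X_n$ of $X$. Each copy costs a training run, so we would like to know in advance what $n$ copies achieve.

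For the squared Euclidean loss the answer is classical. If the label $Y$ is independent of the predictions and $\hat X_n=\frac1n\sum_iX_i$, then
\begin{equation}\label{eq:euclid}
\E\|Y-\hat X_n\|^2=\E\|Y-\E Y\|^2+\|\E Y-\E X\|^2+\frac1n\,\E\|X-\E X\|^2 .
\end{equation}
The noise and the bias are those of a single model. The variance is multiplied by $1/n$, whatever the distribution of $X$.

Pfau~\cite{pfau} extended the bias-variance decomposition to all Bregman divergences, and Adlam et al.~\cite[Sec.~5]{adlam} identified the matching way to ensemble: averaging in the dual space of the loss keeps the bias fixed and multiplies the variance by a factor of at most~$1$. This leaves open what replaces the factor $1/n$ in~\eqref{eq:euclid}. A Taylor expansion gives an answer for a fixed, well-behaved distribution as $n\to\infty$, but it provides no guarantee for a fixed $n$ and an unknown distribution.

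We show that the guarantee can be read off the simplest distributions, those of a model that almost always predicts one point and occasionally predicts another. If $r_n$ is the worst factor among such models, then no distribution, in any dimension, has a factor above $r_n+4r_n^2$. The question of how quickly ensembles improve is thereby reduced to a calculation on line segments.

\subsection{Related work}
The ensembling results of~\cite{adlam} also appear in~\cite{gupta}. Gruber and Buettner~\cite{gruber} extend the decomposition to proper scores, Wood et al.~\cite{wood} interpret the variance removed by dual averaging as ensemble diversity, and Heskes~\cite{heskes} characterizes the losses that admit such a decomposition. Mattei and Garreau~\cite{mattei} prove that the expected value of a convex loss is monotone in the ensemble size. Kamatsuka and Watanabe~\cite{kamatsuka} prove Rao--Blackwell and Lehmann--Scheff\'e theorems in dual space. The rates we are aware of for general losses either concern a fixed distribution (see, e.g., \cite[App.~C.7]{yang} for averaged logits) or follow from comparing the divergence with a Mahalanobis distance, an assumption common in clustering~\cite{ackermann}. That comparison loses a condition number, which may be infinite. To our knowledge, matching upper and lower bounds for arbitrary Bregman divergences are new.

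The closest results in probability are moment inequalities of von Bahr--Esseen type~\cite{vbe} and their counterparts in uniformly smooth spaces~\cite{pisier}. In particular, Pinelis~\cite{pinelis} considers even convex functions $f$ on $\R$ whose derivative is concave on $[0,\infty)$, and expresses the best constant in $\E f(S_n)\le\E f(X_1)+C\sum_{j\ge2}\E f(X_j)$ as a two-point supremum. We borrow from this literature the idea of adding one summand at a time through a pointwise inequality. Our generators have no prescribed shape, symmetry or growth, and the inequality is iterated differently.

The two-point quantity we use is a special case of the triangle scaling ratio of Hanzely, Richt\'arik and Xiao~\cite{hanzely}. The symmetry coefficient was introduced by Bauschke, Bolte and Teboulle~\cite{bbt} to choose step sizes; see also~\cite{nilsson}. Our computation for the KL divergence uses the self-concordance argument of Bach~\cite{bach}.

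\subsection{Contributions}
We replace the factor $1$ of~\cite{adlam} with the optimal factor, up to a second-order term.
\begin{itemize}[leftmargin=*]
\item The worst-case factor $\rho_n$ lies between the two-point factor $r_n$ and $\min\{(e-1)r_n,\,r_n+4r_n^2\}$ (Theorem~\ref{thm:main}). The gap can be of order $r_n^2$ (Proposition~\ref{prop:sharp}).
\item Either $\rho_n=1$ for all $n$, or $\rho_n$ decays polynomially. The symmetry coefficient decides which, and the same criterion governs primal averaging of predictions (Propositions~\ref{prop:dichotomy} and~\ref{prop:primal}).
\item For twice continuously differentiable generators we find the exact constant in front of $1/n$ (Proposition~\ref{prop:limit}). For the KL divergence, the worst cases of primal and dual averaging are exponentially far apart (Proposition~\ref{prop:kl}).
\end{itemize}
Proofs are in Appendix~\ref{app:proofs}.

\section{Background on Bregman divergences}
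We keep the notation of~\cite{adlam}. Let $\X\subseteq\R^d$ be open and convex, and let $F:\X\to\R$ be strictly convex and differentiable. Its Bregman divergence is
\[
D_F\br yx:=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .
\]
We drop the subscript when the generator is clear. Random variables are assumed integrable in the space in which they are averaged.

\subsection{Primal and dual variances}
Write $x^*=\nabla F(x)$ and $\X^*=\nabla F(\X)$. The convex conjugate $F^*$ is differentiable on the open set $\X^*$, its gradient inverts $\nabla F$ and is also denoted by a star, and $D_F\br yx=D_{F^*}\br{x^*}{y^*}$. The \emph{primal variance} of a label and the \emph{dual variance} of a prediction are
\[
\V Y:=\inf_{x\in\X}\E\bd Yx,\qquad \dv X:=\inf_{y\in\X}\E\bd yX .
\]
The first infimum is attained at $\E Y$~\cite{banerjee}. If $X^*$ takes its values in a convex subset of $\X^*$, the second is attained at the \emph{dual mean} $\dm X=(\E X^*)^*$, and for independent $X$ and $Y$~\cite{pfau,adlam},
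\begin{equation}\label{eq:bv}
\E\bd YX=\V Y+\bd{\E Y}{\dm X}+\dv X .
\end{equation}

\subsection{Primal and dual averages}
Given i.i.d.\ copies $X_i$ of $X$, the \emph{primal average} is $\hat X_n=\frac1n\sum_iX_i$ and the \emph{dual average} is $\bar X_n=(\frac1n\sum_iX_i^*)^*$. The result we improve is the following.

\begin{proposition}[{\cite[Sec.~5]{adlam}}]\label{prop:old}
We have $\dm\bar X_n=\dm X$ and $\dv\bar X_n\le\dv X$. Likewise, $\E\hat Y_n=\E Y$ and $\V\hat Y_n\le\V Y$.
\end{proposition}

Both halves can be treated at once. We call $(\Phi,C)$ a \emph{generating pair} if $C\subseteq\R^d$ is a convex set with more than one point, and $\Phi$ is continuously differentiable near $C$ and strictly convex on $C$. For a random variable $U$ in $C$, let
\[
\V_\Phi U:=\E D_\Phi\br U{\E U}=\E\Phi(U)-\Phi(\E U).
\]
For labels, take $\Phi=F$, $C\subseteq\X$ and $U=Y$. For predictions, take $\Phi=F^*$, $C\subseteq\X^*$ and $U=X^*$, so that $\dv X=\V_\Phi U$ and $\dv\bar X_n=\V_\Phi\hat U_n$. The set $C$ records whatever is known about the range of the model, and it may be unbounded.

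\section{Rate of variance reduction}
Fix a generating pair $(\Phi,C)$ and write $D=D_\Phi$.

\begin{definition}
The \emph{variance factor} and the \emph{two-point factor} of $(\Phi,C)$ are
\[
\rho_n:=\sup_U\frac{\V_\Phi\hat U_n}{\V_\Phi U},\qquad
r_n:=\sup_{z\ne x\in C}\frac{n\,\bd{z+\frac1n(x-z)}{z}}{\bd xz},
\]
where $U$ ranges over random variables in $C$ with $0<\V_\Phi U<\infty$.
\end{definition}

Proposition~\ref{prop:old} states that $\rho_n\le1$. By~\eqref{eq:bv}, $\rho_n$ is also the worst-case ratio between the excess losses of $n$ models and of one model, both measured against the infinite ensemble $\dm X$. The ratio in $r_n$ is the limit of the ratio in $\rho_n$ when $U=x$ with vanishing probability and $U=z$ otherwise.

\subsection{General statement}
\begin{theorem}\label{thm:main}
For every generating pair and every $n\ge2$,
\[
r_n\le\rho_n\le\min\Big\{(e-1)\,r_n,\;\; r_n+4r_n^2,\;\; \frac{1+r_n}2\Big\}.
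\]
\end{theorem}

The first upper bound determines the surviving fraction of the variance within a factor $1.72$. The second determines it within a factor $1+o(1)$ as $r_n\to0$, uniformly over all losses. The third determines the removed fraction $1-\rho_n$ within a factor $2$.

\begin{remark}
The lower bound applies to every bias-preserving rule, by the classical argument of Halmos~\cite{halmos} (see also~\cite{kamatsuka}). Suppose that $A:C^n\to C$ satisfies $\E A(U_1,\dots,U_n)=\E U$ for all laws on $\{z,x\}$. The function $\E[A\mid\hat U_n]$ does not depend on the law, so it equals $\hat U_n$ by linear independence of the Bernstein polynomials. Jensen's inequality then gives $\V_\Phi A\ge\V_\Phi\hat U_n$ for these laws.
\end{remark}

It is tempting to guess that $\rho_n=r_n$. This fails for every $n\ge2$, and the error term of Theorem~\ref{thm:main} has the right order at every scale of $r_n$ from $1/n$ to a constant. Let
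\begin{equation}\label{eq:gamma}
\psi(u):=e^{-u}-1+u,\qquad \gamma_n(a):=\frac{n\,\psi(a/n)}{\psi(a)}\quad(a\neq0),\qquad\gamma_n(0):=\frac1n .
\end{equation}
For $1\le R\le n$, the number $\gamma_n(R)$ lies between $R/(3n)$ and $3R/(2n)$; see~\eqref{eq:gammabounds}.

\begin{proposition}\label{prop:sharp}
There is an absolute constant $c>0$ such that, for all $n\ge2$ and $R\in[1,n]$, some generating pair satisfies $r_n=\gamma_n(R)$ and $\rho_n\ge r_n+c\,r_n^2$. This occurs both in label space and in prediction space.
\end{proposition}

\subsection{Properties of the two-point factor}
Theorem~\ref{thm:main} rests on three lemmas. The first shows that no loss improves on~\eqref{eq:euclid}, and that only quadratic losses can match it.

\begin{lemma}\label{lem:range}
We have $r_1=1$ and $1/n\le r_n\le1$. For $n\ge2$, $r_n=1/n$ if and only if $\Phi$ is quadratic on every segment of $C$.
\end{lemma}

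The second lemma is the main step. It removes the members of the ensemble one at a time. When $N$ members remain, the convexity inequality it uses has two terms: with weight $1-r_N$ a member is replaced by its mean at no cost, and with weight $r_N$ it leaves the average at the cost of its full variance. The total cost is the expected number of jumps of a Markov chain.

\begin{lemma}\label{lem:chain}
Let $(J_j)_{0\le j\le n}$ be the Markov chain with $J_0=0$ that increases by one with probability $r_{n-J_j}$ and otherwise stays in place. If $U_1,\dots,U_n$ are independent random variables in $C$ with a common mean and finite variances $\V_\Phi U_i$, then
\[
\V_\Phi\Big[\frac1n\sum_iU_i\Big]\le\frac{\E J_n}{n}\cdot\frac1n\sum_i\V_\Phi U_i .
\]
\end{lemma}

This bound involves all of $r_1,\dots,r_n$. The third lemma controls them by $r_n$ alone.

\begin{lemma}\label{lem:regular}
Let $n\ge2$, $1\le N\le n$ and $s=(n-N)/(n-1)$. Then
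\[
r_N\le r_n+s(1-r_n)\qquad\text{and}\qquad r_N\le r_n+2sr_n+s^2 .
\]
\end{lemma}

The upper bounds of Theorem~\ref{thm:main} are proved as bounds on $\E J_n/n$. They therefore also cover independent members with different distributions and the same central prediction.

\subsection{Conditionally independent predictions}
Ensemble members often share a training set $Z$ and are i.i.d.\ only given $Z$. The law of total variance of~\cite[Sec.~3.2]{adlam} reads $\dv X=\dv[\dm(X\mid Z)]+\E\,\dv[X\mid Z]$. Since $\dm(\bar X_n\mid Z)=\dm(X\mid Z)$, applying it to $\bar X_n$ gives
\[
\dv\bar X_n\le\dv[\dm(X\mid Z)]+\rho_n\,\E\,\dv[X\mid Z].
\]
The variance explained by $Z$ is untouched, and Theorem~\ref{thm:main} gives the rate at which the rest disappears.

\section{Polynomial and Euclidean rates}
We now use Theorem~\ref{thm:main} to classify losses by the guarantees they allow.

\subsection{Polynomial rates}
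The \emph{symmetry coefficient}~\cite{bbt} of a generating pair is
\[
\sigma:=\inf_{z\ne x\in C}\frac{\bd zx}{\bd xz}\in[0,1].
\]

\begin{proposition}\label{prop:dichotomy}
If $\sigma=0$, then $\rho_n=1$ for all $n$. If $\sigma>0$, then for all $n\ge2$,
\[
\rho_n<1\qquad\text{and}\qquad\rho_n\le n^{-\sigma}+4n^{-2\sigma}.
\]
For each $\sigma\in(0,1]$, some generating pair with symmetry coefficient $\sigma$ has $\rho_n\ge n^{-\sigma}$ for all $n$.
\end{proposition}

Thus the factor $1$ in Proposition~\ref{prop:old} is optimal exactly when $\sigma=0$. If some ensemble size guarantees a reduction, then two models already do.

\subsection{The Euclidean rate}
For smooth generators, we can say exactly when the order $1/n$ of~\eqref{eq:euclid} persists, and with which constant.

\begin{proposition}\label{prop:limit}
Suppose that $\Phi$ is twice continuously differentiable, and let
\[
\kappa:=\sup_{z\ne x\in C}\frac{(x-z)^\top\nabla^2\Phi(z)(x-z)}{2\,\bd xz}\in[1,\infty].
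\]
Then $r_n\le\kappa/(n-1)$ for $n\ge2$, and $\lim_{n\to\infty}n\rho_n=\kappa$.
\end{proposition}

\section{Comparing primal and dual averaging}
In practice, predictions are often averaged in primal space, although this may change the bias. The variance is then no longer a Jensen gap in the space where the average is taken, so Theorem~\ref{thm:main} does not apply directly.

\subsection{Primal averaging}
Let $\tilde\rho_n$ be the supremum of $\dv\hat X_n/\dv X$ over random variables in $\X$ with $0<\dv X<\infty$. It is shown in~\cite{adlam} that $\tilde\rho_n\le1$ when $D_F$ is jointly convex. Whether a factor below $1$ can be reached depends instead on symmetry.

\begin{proposition}\label{prop:primal}
Let $\sigma$ and $r_n$ refer to the pair $(F,\X)$. If $\sigma=0$, then $\tilde\rho_n\ge1$ for all $n$. If $\sigma>0$, then
\[
\sigma^2r_n\le\tilde\rho_n\le(e-1)\,\sigma^{-2}r_n\le(e-1)\,\sigma^{-2}n^{-\sigma}.
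\]
\end{proposition}

When $\X^*$ is convex, the pairs $(F,\X)$ and $(F^*,\X^*)$ have the same symmetry coefficient. The single condition $\sigma>0$ then decides, for primal and dual averaging and for labels and predictions alike, whether some ensemble size guarantees a reduction.

\subsection{The KL divergence}
Let $\X$ be the open simplex on $d+1\ge2$ classes, viewed as a subset of $\R^d$, and let $D=\kl$. Dual averaging is then the averaging of logits. We say that $X$ has \emph{logit spread} at most $R$ if any two of its values $x,x'$ satisfy
\[
\max_i\log\frac{x_i}{x_i'}-\min_i\log\frac{x_i}{x_i'}\le R .
\]
This limits the disagreement between models, but not their confidence. Let $\rho_n^{\rm dual}(R)$ and $\rho_n^{\rm primal}(R)$ be the suprema of $\dv\bar X_n/\dv X$ and $\dv\hat X_n/\dv X$ over nonconstant $X$ with logit spread at most $R$.

\begin{proposition}\label{prop:kl}
For any number of classes, $R>0$ and $n\ge2$,
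\[
\gamma_n(R)\le\rho_n^{\rm dual}(R)\le\gamma_n(R)+4\gamma_n(R)^2 .
\]
In particular, $n\rho_n^{\rm dual}(R)\to R^2/(2\psi(R))$. Moreover,
\[
\frac{R+1}{2n+R}\le\rho_n^{\rm dual}(R)\le\frac{R+2}n,
\qquad
\frac{e^R}{2(n+e^R)}\le\rho_n^{\rm primal}(R)\le\frac{e^R}n .
\]
\end{proposition}

For $R\ge1$ and $\eps\le1/4$, guaranteeing a factor $\eps$ therefore takes $\Theta(R/\eps)$ models in dual space and $\Theta(e^R/\eps)$ models in primal space. This is a comparison of variances only: primal averaging also moves the bias, in either direction~\cite{adlam}.

\section{Conclusion}
Under a Bregman loss, the role of the factor $1/n$ in the Euclidean theory of ensembles is played by the two-point factor $r_n$. Models that make one rare deviation are the hardest to improve by dual averaging, up to a relative error of at most $4r_n$, and this holds uniformly over losses and dimensions. The reduction to two points identifies the losses for which a gain is guaranteed, gives the exact asymptotic constant for smooth generators, and separates the averaging of logits from the averaging of probabilities.

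We have not determined the best constants in place of $e-1$ and $4$. The examples with $\rho_n>r_n$ are high-dimensional, and we do not know whether $\rho_n=r_n$ always holds in dimension one.

\appendix
\section{Proofs}\label{app:proofs}
For $z\ne x$ in $C$, write $h=x-z$ and define the \emph{profile} of the segment from $z$ to $x$ by
\[
g(v):=\frac{\bd{z+vh}z}{\bd xz},\qquad v\in[0,1].
\]
It is strictly convex and continuously differentiable, with $g(0)=g'(0)=0$ and $g(1)=1$. Its own divergence is
\[
D_g\br ba=\int_a^b(b-v)\,dg'(v)=\frac{\bd{z+bh}{z+ah}}{\bd xz}.
\]
Hence $r_n$ is the supremum of $n\,g(1/n)$ over all profiles, and every profile satisfies
\begin{equation}\label{eq:sub}
n\,D_g\br{a+\tfrac1n(b-a)}a\le r_n\,D_g\br ba\qquad\text{for all }a,b\in[0,1].
\end{equation}

\subsection{Rate of variance reduction}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Clearly $r_1=1$, and convexity gives $g(1/n)\le1/n$, so $r_n\le1$. If every profile is $v^2$, then $r_n=1/n$.

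Suppose that $n\ge2$ and $r_n\le1/n$. Convolve a profile $g$ with a smooth probability density supported in $[-\eps,\eps]$. The result $g_\eps$ is smooth on $(\eps,1-\eps)$ and has $g_\eps''>0$. It still satisfies~\eqref{eq:sub}, which is linear in $g$ and invariant under translation. Expanding with $b=a+t$ gives
\[
\frac{t^2}2\Big(\frac1n-r_n\Big)g_\eps''(a)+\frac{t^3}6\Big(\frac1{n^2}-r_n\Big)g_\eps'''(a)\le O(t^4).
\]
The second-order term forces $r_n=1/n$. As $t$ can have either sign, the third-order term then forces $g_\eps'''=0$. Letting $\eps\to0$ shows that $g$ is quadratic.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The common mean lies in $C$. Translating $C$ and subtracting an affine function from $\Phi$, we may assume that this mean is $0$, that $\Phi(0)=0$ and that $\nabla\Phi(0)=0$. Then $\Phi\ge0$ on $C$ and $v_k:=\V_\Phi U_k=\E\Phi(U_k)$. Let $S_k=U_1+\dots+U_k$. For $0\le k\le N\le n$, define
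\[
H(k,N):=N\,\E\Phi(S_k/N),\qquad H(0,0):=0 .
\]
The point $S_k/N$ is a convex combination of $U_1,\dots,U_k$ and $0$, so it lies in $C$ and $H(k,N)$ is finite. We claim that for $1\le k\le N$,
\begin{equation}\label{eq:rec}
H(k,N)\le(1-r_N)\,H(k-1,N)+r_N\big(H(k-1,N-1)+v_k\big).
\end{equation}
For $N=1$ this is an equality. For $N\ge2$, put
\[
z=\frac{S_{k-1}}{N-1}\in C,\qquad x=U_k,\qquad m=z+\frac{x-z}N=\frac{S_k}N,
\]
and let $T(y)=\Phi(z)+\langle\nabla\Phi(z),y-z\rangle$. The definition of $r_N$ gives $N(\Phi(m)-T(m))\le r_N(\Phi(x)-T(x))$. Since $T$ is affine, $T(x)=N\,T(m)-(N-1)\Phi(z)$. Therefore
\[
N\Phi(m)\le(1-r_N)\,N\,T(m)+r_N\big((N-1)\Phi(z)+\Phi(x)\big).
\]
Given $S_{k-1}$, the function $T$ is fixed, and the conditional mean of $T(m)$ is $T(S_{k-1}/N)\le\Phi(S_{k-1}/N)$. As $1-r_N\ge0$, taking the conditional expectation and then the full expectation proves~\eqref{eq:rec}.

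For $0\le j<n$, let $p_j=\E r_{n-J_j}$, so that $\sum_jp_j=\E J_n$. Since $J_j\le j$, we may apply~\eqref{eq:rec} with $k=n-j$ and $N=n-J_j$. Averaging over the chain gives
\[
\E H(n-j,\,n-J_j)\le\E H(n-j-1,\,n-J_{j+1})+p_jv_{n-j}.
\]
Summing over $j$ and using $H(0,\cdot)=0$, we obtain $H(n,n)\le\sum_jp_jv_{n-j}$. The left side equals $n\V_\Phi[S_n/n]$ and does not depend on the order of the $U_i$. Averaging over all orders yields the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Write $r=r_n$. Both bounds are trivial for $N=1$, where $s=1$, so let $N\ge2$. Fix a profile $g$. The measure $(1-v)\,dg'(v)$ is an atomless probability measure on $[0,1]$. Draw $v$ from it and set $W=-\log(1-v)$. Define
\[
K_N(w):=\big(1-(N-1)(e^w-1)\big)_+\mathbf 1\{w\ge0\},\qquad L_N:=\log\Big(1+\frac1{N-1}\Big),
\]
so that $K_N$ is supported on $[0,L_N]$. For $u\ge0$ and $a=1-e^{-u}$,
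\[
N\,D_g\br{a+\tfrac1N(1-a)}a=\int_a^1\big(N(1-v)-(N-1)(1-a)\big)_+\,dg'(v)=\E K_N(W-u),
\]
while $D_g\br1a=\Pr(W\ge u)\le1$. In particular $N g(1/N)=\E K_N(W)$, and~\eqref{eq:sub} gives
\begin{equation}\label{eq:shift}
\E K_n(W-u)\le r\qquad\text{for all }u\ge0 .
\end{equation}
Since $N-1=(1-s)(n-1)$, we have $1-(N-1)(e^w-1)=s+(1-s)\big(1-(n-1)(e^w-1)\big)$. Hence $K_N\le(1-s)K_n+s\,\mathbf 1_{[0,L_N]}$, and
\begin{equation}\label{eq:split}
N g(1/N)\le(1-s)\,r+s\Pr(W\le L_N).
\end{equation}
Bounding the probability by $1$ proves the first inequality.

For the second, note that $K_n$ is concave on $[0,L_n]$, where it decreases from $1$ to $0$. So $K_n(w)\ge(1-w/L_n)_+$ for $w\ge0$. For $w\in[0,L_N]$ and $y=\min\{1,w/L_n\}$, this gives
\[
K_n(w)+\frac2{L_n}\int_0^{L_N}K_n(w-u)\,du\ge(1-y)+(2y-y^2)\ge1 .
\]
The left side is nonnegative for all $w$. Evaluating it at $W$ and using~\eqref{eq:shift},
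\[
\Pr(W\le L_N)\le r\Big(1+\frac{2L_N}{L_n}\Big)\le r\Big(1+\frac2{1-s}\Big),
\]
where $L_N/L_n\le(n-1)/(N-1)$ by concavity of $t\mapsto\log(1+t)$. Now~\eqref{eq:split} yields
\[
r_N\le r+\frac{2rs}{1-s}=r+2rs+\frac{2r}{1-s}\,s^2 .
\]
If $2r\le1-s$, this implies the second inequality. Otherwise $2rs+s^2\ge s$, and the second inequality follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Let $U=x$ with probability $\eps$ and $U=z$ otherwise. As $\eps\to0$,
\begin{align*}
\V_\Phi U&=\Phi(z)+\eps\big(\Phi(x)-\Phi(z)\big)-\Phi(z+\eps h)=\eps\,\bd xz+o(\eps),\\
\V_\Phi\hat U_n&=\Phi(z)+n\eps\big(\Phi(z+h/n)-\Phi(z)\big)-\Phi(z+\eps h)+O(\eps^2)=n\eps\,\bd{z+h/n}z+o(\eps).
\end{align*}
Hence $\rho_n\ge r_n$.

\emph{First and third upper bounds.} Write $r=r_n$, $\beta=1-r$ and $\delta=1/(n-1)$. By Lemma~\ref{lem:chain}, $\rho_n\le\frac1n\sum_{j<n}p_j$, where $p_j=\E r_{n-J_j}$. We will use that, for $i\ge0$,
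\begin{equation}\label{eq:binom}
\frac1n\sum_{j=0}^{n-1}\binom ji\delta^i=\frac{\delta^i}n\binom n{i+1}\le\frac1{(i+1)!}.
\end{equation}
Lemma~\ref{lem:regular} with $s=\delta J_j$ gives $p_j\le q_j:=r+\beta\delta\,\E J_j$. Also $q_{j+1}=q_j+\beta\delta p_j\le(1+\beta\delta)q_j$, so $p_j\le r(1+\beta\delta)^j$. By~\eqref{eq:binom},
\begin{equation}\label{eq:first}
\rho_n\le r\sum_{i\ge0}\frac{\beta^i}{(i+1)!}.
\end{equation}
The series is at most $e-1$. Substituting $r=1-\beta$, the right side of~\eqref{eq:first} equals
\[
1-\sum_{i\ge1}\beta^i\Big(\frac1{i!}-\frac1{(i+1)!}\Big)\le1-\frac\beta2=\frac{1+r}2 .
\]

\emph{Second upper bound.} If $r\ge1/6$, the series in~\eqref{eq:first} is at most $\frac65(e^{5/6}-1)<\frac53\le1+4r$, and we are done. Suppose that $r<1/6$. Since $r\ge1/n$, we have $n\ge7$ and $\delta\le\frac76r$.

Let $B_j=r+\delta J_j$. By Lemma~\ref{lem:regular}, the jump probability $r_{n-J_j}$ is at most $B_j$, and also at most $r+B_j^2-r^2$. The first of these bounds gives
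\[
\E B_{j+1}\le(1+\delta)\,\E B_j,\qquad \E B_{j+1}^2\le(1+2\delta)\,\E B_j^2+\delta^2\,\E B_j .
\]
By induction, $\E B_j\le r(1+\delta)^j$ and
\[
\E B_j^2\le r(r+\delta)(1+2\delta)^j-r\delta(1+\delta)^j=r^2+\sum_{i\ge1}\binom ji\delta^i\big(2^ir^2+(2^i-1)r\delta\big).
\]
The second bound gives $p_j\le r+\E B_j^2-r^2$. By~\eqref{eq:binom},
\[
\rho_n\le r+\frac{e^2-3}2\,r^2+\Big(\frac{e^2-3}2-(e-2)\Big)r\delta\le r+2.2\,r^2+1.48\cdot\tfrac76\,r^2\le r+4r^2. \qedhere
\]
\end{proof}

Before proving Proposition~\ref{prop:sharp}, we collect some facts about the function $\gamma_n$ of~\eqref{eq:gamma}. For $u\ge0$, the inequalities $\frac{2-u}{2+u}\le e^{-u}\le\frac1{1+u}$ give $\frac{u^2}{2+u}\le\psi(u)\le\frac{u^2}{1+u}$. Also $\psi(u)\le u^2/2$. Hence, for $R>0$,
\begin{equation}\label{eq:gammabounds}
\frac{R+1}{2n+R}\le\gamma_n(R)\le\frac{R+2}{2n}.
\end{equation}

\begin{lemma}\label{lem:gamma}
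Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $a\in\R$ and $g$ is a smooth profile such that $e^{av}g''(v)$ is nondecreasing, then $n\,g(1/n)\le\gamma_n(a)$. In particular, $\gamma_n$ is nondecreasing on $\R$.
\item There is an absolute constant $c_0\in(0,1]$ such that $\gamma_n(\theta R)\le\big(1-c_0(1-\theta)\big)\gamma_n(R)$ for all $R\in[1,n]$ and $\theta\in[\frac12,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The number $n\,g(1/n)$ is the mean of the nonincreasing function $(1-nv)_+/(1-v)$ under the density $(1-v)g''(v)$. It equals $\gamma_n(a)$ when $g''$ is proportional to $e^{-av}$. By Chebyshev's association inequality, reweighting a density by a nondecreasing factor cannot increase this mean.

(ii) Let $\eta(u)=u\psi'(u)/\psi(u)$. Then $1/\eta(u)$ is the mean of $1-v$ under the density proportional to $e^{-uv}$ on $[0,1]$, so $\eta$ is continuous and strictly decreasing. For $a\in[\frac12,n]$,
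\[
a\,(\log\gamma_n)'(a)=\eta(a/n)-\eta(a)\ge\eta(\min\{1,a/2\})-\eta(a).
\]
The right side is positive and continuous on $[\frac12,2]$ and increasing on $[2,\infty)$, so it is at least an absolute constant $c_0\in(0,1]$. Integrating gives $\gamma_n(\theta R)\le\theta^{c_0}\gamma_n(R)$, and $\theta^{c_0}\le1-c_0(1-\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We start from a separable generator on a simplex and raise it slightly near the averages of $n$ distinct vertices. An ensemble reaches these points, but segments that nearly attain $r_n$ do not.

\emph{Construction.} Let $\tau=R/n\le1$, $\gamma=\gamma_n(R)$, and
\[
C=\Big\{x\in[0,1]^d:\sum_ix_i\le1\Big\},\qquad\Phi_0(x)=\frac1R\sum_i\psi(Rx_i).
\]
The Hessian of $\Phi_0$ is diagonal, with entries $Re^{-Rx_i}$. Fix once and for all smooth functions $\alpha,G:\R\to[0,1]$ such that $\alpha$ is supported in $[\frac12,\frac32]$, $G$ vanishes on $(-\infty,\frac34]$, and $\alpha(1)=G(1)=1$. Put
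\[
A(x)=\frac1n\sum_i\alpha(nx_i),\qquad f=G\circ A .
\]
Then
\[
h^\top\nabla^2f(x)\,h=G''(A(x))\Big(\sum_i\alpha'(nx_i)h_i\Big)^2+n\,G'(A(x))\sum_i\alpha''(nx_i)h_i^2 .
\]
For $x\in C$, only the indices in $I=\{i:\frac12\le nx_i\le\frac32\}$ contribute, and $|I|\le2n$. So $A(x)\in[0,2]$, and by Cauchy--Schwarz the expression above is bounded in absolute value by an absolute constant times $n\sum_{i\in I}h_i^2$. For $i\in I$ we have $Re^{-Rx_i}\ge e^{-3/2}\tau n$. Hence, for an absolute constant $M$,
\[
|h^\top\nabla^2f(x)\,h|\le\frac M\tau\,h^\top\nabla^2\Phi_0(x)\,h\qquad\text{for all }x\in C,\ h\in\R^d .
\]
Let $c_1=c_0/1026$ and $\Phi=\Phi_0+\frac{c_1\tau^2}{2M}f$. Then $\nabla^2\Phi$ is positive definite on $C$, and on $C\times C$,
\begin{equation}\label{eq:perturb}
(1-c_1\tau/2)\,D_{\Phi_0}\le D_\Phi\le(1+c_1\tau/2)\,D_{\Phi_0}.
\end{equation}

\emph{The two-point factor.} On the segment from $z$ to $x=z+h$, the two-point ratio of $\Phi_0$ is
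\[
q=\frac{\sum_iw_i\,\gamma_n(Rh_i)}{\sum_iw_i},\qquad w_i=\frac{e^{-Rz_i}\psi(Rh_i)}R .
\]
Since $h_i\le1$, Lemma~\ref{lem:gamma}(i) gives $q\le\gamma$. We claim that if the segment contains a point $y$ with $A(y)\ge\frac34$, then
\begin{equation}\label{eq:slack}
q\le(1-c_1\tau)\,\gamma .
\end{equation}
If $h_i\le1-\tau/32$ for all $i$, this follows from Lemma~\ref{lem:gamma}. Otherwise we may assume that $h_1>1-\tau/32$, so that $\sum_{i\ne1}x_i\le1/32$. At least $3n/4-1\ge n/4$ indices $i\ne1$ have $y_i\ge1/(2n)$, and at most $n/8$ indices $i\ne1$ have $x_i>1/(4n)$. Since $y_i$ lies between $x_i$ and $z_i$, at least $n/8$ indices satisfy both $x_i\le1/(4n)$ and $z_i\ge1/(2n)$. Each of them has $h_i<0$ and
\[
w_i=\int_{x_i}^{z_i}(v-x_i)\,Re^{-Rv}\,dv\ge\frac{Re^{-1/2}}{32n^2}\ge\frac{\tau}{64n}.
\]
The indices with $h_i>0$ have total weight at most $1$, because for them $w_i\le h_i\le x_i$. So the indices with $h_i<0$ carry a fraction at least $\frac{\tau/512}{1+\tau/512}\ge\tau/513$ of the weight. For these indices, $\gamma_n(Rh_i)\le\gamma_n(R/2)\le(1-c_0/2)\gamma$. This proves~\eqref{eq:slack}.

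By~\eqref{eq:perturb} and~\eqref{eq:slack}, the two-point ratio of $\Phi$ on such a segment is at most
\[
\frac{1+c_1\tau/2}{1-c_1\tau/2}\,(1-c_1\tau)\,\gamma\le\gamma .
\]
On every other segment $f$ vanishes, and the ratio is $q\le\gamma$. Equality holds on the segment from $0$ to the first basis vector, where $A\le1/n\le\frac12$. Thus $r_n=\gamma$ for every $d$.

\emph{The variance factor.} Let $U$ be uniform on the standard basis of $\R^d$, and let $d\to\infty$. For $d>2n$ we have $\Phi(\E U)=d\,\psi(R/d)/R\to0$, so $\V_\Phi U\to\psi(R)/R\le1$. With probability tending to one, $\hat U_n$ has $n$ coordinates equal to $1/n$, in which case $\Phi(\hat U_n)=n\psi(R/n)/R+c_1\tau^2/(2M)$. Since $\Phi\ge0$,
\[
\liminf_{d\to\infty}\frac{\V_\Phi\hat U_n}{\V_\Phi U}\ge\gamma+\frac{c_1\tau^2}{2M}.
\]
By~\eqref{eq:gammabounds}, $\tau\ge\frac23\gamma$. So $\rho_n\ge r_n+c\,r_n^2$ for large $d$, with $c=c_1/(5M)$.

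\emph{Labels and predictions.} The Hessian of $\Phi$ is positive definite on a closed $\eps$-neighborhood of $C$. Adding $-\log(1-\operatorname{dist}(\cdot,C)^2/\eps^2)$ changes nothing on $C$ and produces a function of Legendre type with bounded open domain. Taking it as $F$ gives the example in label space. Its conjugate is finite, differentiable and strictly convex on $\R^d$, because conjugation preserves Legendre type~\cite[Thm.~26.5]{rockafellar}. Taking that conjugate as $F$ gives the example in prediction space.
\end{proof}

\subsection{Polynomial and Euclidean rates}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
We first show that
\begin{equation}\label{eq:sigma}
1-(n-1)\sigma\le r_n\le n^{-\sigma}.
\end{equation}
Every profile satisfies $v\,g'(v)=g(v)+D_g\br0v\ge(1+\sigma)g(v)$. So $g(v)/v^{1+\sigma}$ is nondecreasing, and $g(1/n)\le n^{-1-\sigma}$. In the other direction, convexity gives $g(1/n)\ge1-(1-\frac1n)g'(1)$, where $g'(1)=1+\bd zx/\bd xz$. Therefore $n\,g(1/n)\ge1-(n-1)\bd zx/\bd xz$. This proves~\eqref{eq:sigma}, and the claims about $\rho_n$ follow from Theorem~\ref{thm:main}.

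For the last claim, fix $p\in(0,1]$ and take $\Phi(u)=|u|^{1+p}$ on $C=[0,\infty)$. For $0\le z<x$,
\[
\frac{\bd zx}{\bd xz}=\frac{\int_0^1v\,w(v)\,dv}{\int_0^1(1-v)\,w(v)\,dv},\qquad w(v)=\Big(v+\frac z{x-z}\Big)^{p-1}.
\]
As $w$ is nonincreasing, this ratio is at most $1$. As $w(v)/v^{p-1}$ is nondecreasing, Chebyshev's association inequality shows that the ratio is at least its value at $z=0$, which is $p$. So $\sigma=p$. Taking $z=0$ also gives $\rho_n\ge r_n\ge n^{-p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
We have $\kappa=\sup_gg''(0)/2$, and $n^2g(1/n)\to g''(0)/2$ for each profile. Hence $\liminf_nn\rho_n\ge\liminf_nnr_n\ge\kappa$, which settles the case $\kappa=\infty$.

Let $\kappa<\infty$. Applying the definition of $\kappa$ to the points $z+vh$ and $x$ gives $(1-v)^2g''(v)\le2\kappa\,D_g\br1v\le2\kappa$. Integrating, $g'(v)\le2\kappa v/(1-v)$, and so $g(t)\le\kappa t^2/(1-t)$. Thus $r_n\le\kappa/(n-1)$. With $r_n\ge1/n$, this also shows that $\kappa\ge1$. Finally, $\rho_n\le r_n+4r_n^2$ gives $\limsup_nn\rho_n\le\kappa$.
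\end{proof}

\subsection{Comparing primal and dual averaging}
We need the analogue of the two-point lower bound for primal averaging. Let $X=x$ with probability $\eps$ and $X=z$ otherwise, so that $0<\dv X\le\eps\,\bd zx$. Let $B\subset\X$ be a closed ball centered at $z$. By strict convexity, $\bd yz\ge c_B>0$ for all $y\in\X\setminus B$. Keeping only the outcomes $\hat X_n=z$ and $\hat X_n=z+h/n$,
\[
\dv\hat X_n\ge\min\Big\{(1-\eps)^nc_B,\;\;n\eps(1-\eps)^{n-1}\min_{y\in B}\bd y{z+h/n}\Big\}.
\]
Letting $\eps\to0$ and then shrinking $B$, we obtain
\begin{equation}\label{eq:primal-lower}
\liminf_{\eps\to0}\frac{\dv\hat X_n}{\dv X}\ge\frac{n\,\bd z{z+h/n}}{\bd z{z+h}}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:primal}]
The case $n=1$ is trivial, so let $n\ge2$. If $\sigma>0$, comparing the two infima that define the variances gives $\sigma\V X\le\dv X\le\sigma^{-1}\V X$ for every $X$. Hence $\sigma^2\rho_n\le\tilde\rho_n\le\sigma^{-2}\rho_n$, and we conclude by Theorem~\ref{thm:main} and~\eqref{eq:sigma}.

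It remains to show that $\theta:=\tilde\rho_n<1$ implies $\sigma>0$. Fix a profile $g$. Iterating~\eqref{eq:primal-lower} gives, for all $j\ge0$,
\[
\int_0^{n^{-j}}v\,dg'(v)=D_g\br0{n^{-j}}\le(\theta/n)^j\,D_g\br01 .
\]
Since $v\ge n^{-j-1}$ on $[n^{-j-1},n^{-j}]$, it follows that $g'(n^{-j})-g'(n^{-j-1})\le n\theta^jD_g\br01$. Summing over $j$,
\[
1\le g'(1)\le\frac n{1-\theta}\cdot\frac{\bd zx}{\bd xz}.
\]
Thus $\sigma\ge(1-\theta)/n>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
\emph{Dual averaging.} Normalize the last logit to $0$, so that $F^*(u)=\log\sum_ie^{u_i}$. The logit spread is the diameter of the range of $X^*$ for the norm $\max_ih_i-\min_ih_i$, and passing to the convex hull $C$ of that range does not change it.

Along a segment of $C$ with direction $h$, the second and third derivatives of $F^*$ are the variance and the third central moment of the coordinates of $h$ under the softmax distribution. Hence $|g'''|\le R\,g''$, as in~\cite{bach}, and $e^{Rv}g''(v)$ is nondecreasing. Lemma~\ref{lem:gamma}(i) gives $r_n\le\gamma_n(R)$ for the pair $(F^*,C)$.

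Conversely, consider the segment of logits from $(-t,0,\dots,0)$ to $(-t-R,0,\dots,0)$. On it, $F^*=\log(d+e^{-t-Rv})$, so its profile converges to $\psi(Rv)/\psi(R)$ as $t\to\infty$. Its two-point ratio therefore converges to $\gamma_n(R)$. All claims about $\rho^{\rm dual}_n$ now follow from Theorem~\ref{thm:main}, from~\eqref{eq:gammabounds}, and from $e-1<2$.

\emph{Primal averaging, upper bound.} Write
\[
\kl\br yx=\sum_i\int_{y_i}^{x_i}\frac{v-y_i}v\,dv .
\]
For two probability vectors, the log-ratios $\log(x_i/x_i')$ cannot all be positive or all be negative. So if the logit spread is at most $R$, the $i$th coordinate $X^{(i)}$ of $X$ lies in some interval $[a_i,e^Ra_i]$ with $a_i>0$. Choosing $y=\E X$ gives
\[
\dv\hat X_n\le\sum_i\frac{\Var X^{(i)}}{2na_i}.
\]
The $i$th term of $\E\,\kl\br yX$ is minimized over $y_i>0$ at $\exp\E\log X^{(i)}$, which lies in $[a_i,e^Ra_i]$. Hence
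\[
\dv X\ge\sum_i\frac{\Var X^{(i)}}{2e^Ra_i},
\]
and $\rho_n^{\rm primal}(R)\le e^R/n$.

\emph{Primal averaging, lower bound.} Let $z$ put mass $t$ on the first class and spread the rest evenly. Obtain $x$ from $z$ by adding $R$ to the first logit. Write $b=e^R-1$ and $\ell(u)=u-\log(1+u)$. For fixed $v\in[0,1]$,
\[
\kl\br z{z+v(x-z)}=t\,\ell(vb)+O(t^2)\qquad\text{as }t\to0 .
\]
By~\eqref{eq:primal-lower} and the inequalities $\frac{u^2}{2(1+u)}\le\ell(u)\le\frac{u^2}{1+u}$ for $u\ge0$,
\[
\rho_n^{\rm primal}(R)\ge\frac{n\,\ell(b/n)}{\ell(b)}\ge\frac{1+b}{2(n+b)}\ge\frac{e^R}{2(n+e^R)}. \qedhere
\]
\end{proof}

\end{document}
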